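# On the Second-Order Bayes Optimality of Fast Matrix Fisher Attitude Filtering under Isotropic Gyro Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much mean square accuracy a closed-form matrix Fisher attitude filter loses against the exact Bayesian filter. The gyro noise is isotropic, and the measurements are vectors with isotropic Gaussian noise or attitudes with matrix Fisher noise. We prove that linearized propagation combined with the exact likelihood has excess risk $O(\varepsilon^6)$ whenever the Kalman covariance stays between two fixed positive multiples of $\varepsilon^2I$. The bound is uniform in time and in the measurement schedule. Its exponent is sharp, and it can fail for anisotropic gyro noise. Now fix a finite schedule of vector measurements that determine the attitude at each sampling time. As the noise tends to zero, the invariant extended Kalman filter (IEKF) and the linearized-likelihood filter of Wang, Gui and Zhong both have excess risk of exact order $\varepsilon^4$. For three orthonormal, equally accurate reference vectors, the steady-state coefficients are obtained in closed form. In that setting, the linearized-likelihood filter has the smaller coefficient exactly when the Kalman gain exceeds $1/2$.

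## I. Introduction

The exact Bayesian filter for attitude evolves a probability density on $SO(3)$, whereas a practical filter stores only a few numbers. If the attitude error has size $\varepsilon$, all filters with the correct linearization share the leading term, of order $\varepsilon^2$, of the mean square error. Their tracking accuracy therefore has to be compared at order $\varepsilon^4$. We call a filter *second-order optimal* if its risk exceeds the Bayes risk by $o(\varepsilon^4)$.

The standard Gaussian filters are the multiplicative extended Kalman filter [2] and the IEKF [3], [4]. Local stability of the IEKF was proved in [4], and an intrinsic Cramér–Rao bound for attitude filtering was derived in [5]. The minimum-energy filter in [6] includes second-order terms, but it is designed for a deterministic cost.

Another family of filters uses the matrix Fisher distribution (MFD) [7], which is conjugate to vector measurements with isotropic Gaussian noise [8], [9]. Propagation is performed by moment matching in [7] and in the extension to $SE_n(3)$ in [11], where each matching step is shown to be a Kullback–Leibler projection. Suvorova, Howard and Moran [10] combined the conjugate update with a Gaussian propagation in the tangent space. Wang, Gui and Zhong [1] constructed a fast nonlinear filter with right-invariant error (FNF-R) by linearizing both the propagation and the likelihood. They proved stability results for noise-free data and reported simulated accuracy close to that of [7]. The statistical cost of the two linearizations was not quantified.

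In Euclidean state spaces, small-noise expansions of optimal filters go back to Katzur, Bobrovsky and Schuss [12] and to Picard [13], [14]. A second-order comparison of single updates is given in [15], and the value of observed information in static estimation is classical [16]. To our knowledge, second-order Bayes optimality has not been proved for a closed-form filter on $SO(3)$.

In this paper, the costs of the two linearizations are separated, under the noise models of Section II. We denote by FNF-E the filter with the propagation of [1] and the exact likelihood. This algorithm is not new: it follows the scheme of [10], and for direct attitude measurements it is the FNF-R itself.

In Section III, the error that linearized propagation makes in the heat equation is computed exactly. It is a fixed quadratic polynomial in the energy of the MFD, which leads to a dissipation inequality for the relative Fisher information.

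In Section IV, the FNF-E is shown to have excess risk at most $C\varepsilon^6$ for as long as the Kalman covariance lies between $\beta^{-1}\varepsilon^2I$ and $\varepsilon^2I$. The constant depends only on $\beta$. Individual measurements may be very noisy, irregularly spaced, or limited to a single vector.

In Section V, the schedule is fixed and the noise tends to zero. For vector measurements that determine the attitude at each sampling time, the following results are obtained.

- The IEKF and the FNF-R have excess risk of exact order $\varepsilon^4$, for every such reference geometry.
- For an orthonormal, equally accurate triad, their steady-state coefficients are explicit and cross at gain $1/2$. In the same setting, a sharp positive lower bound holds for all smooth invariant filters that store only an attitude and do not depend on $\varepsilon$.
- The exponent $6$ cannot be improved, and anisotropic gyro noise can make the FNF-E lose at order $\varepsilon^4$.

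Section VI concludes the paper.

## II. Preliminaries

### A. Notations and Some Facts

The Euclidean and Frobenius norms are denoted by $|\cdot|$, the operator norm by $\|\cdot\|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The hat map satisfies $a^\wedge b=a\times b$ and has inverse $\vee$. For a symmetric $3\times3$ matrix $N$, put $\bar N=\operatorname{tr}(N)I-N$. This map is linear and invertible, and
$$(Na^\wedge+a^\wedge N)^\vee=\bar Na. \tag{1}$$

Let $R,R'$ have unit quaternions $q,q'$ and relative angle $\theta$. The loss is
$$\ell(R,R')=\tfrac12|R-R'|^2=4\sin^2(\theta/2)=4[1-(q^Tq')^2]. \tag{2}$$

We give $SO(3)$ the metric in which distance is the rotation angle. Its Ricci curvature is $1/2$. Tangent vectors at $q$ are identified with vectors $v\in q^\perp$, so that a unit vector $v$ generates the geodesic $q\cos(s/2)+v\sin(s/2)$. For $V=q^TAq$ with $A$ symmetric, differentiation along geodesics gives
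$$\nabla V=Aq-Vq,\qquad \nabla^2V(v,v)=\tfrac12(v^TAv-V|v|^2),\qquad \Delta V=\tfrac12\operatorname{tr}A-2V. \tag{3}$$

### B. The Matrix Fisher Distribution

The distribution $\mathcal M(F)$ has density $e^{\operatorname{tr}(F^TR)}/c(F)$ with respect to Haar measure. Let $F=N\hat R$ be the proper left polar decomposition, in which $\hat R\in SO(3)$, $N=N^T$ and $\bar N\succeq0$. Put $\gamma(F)=\lambda_{\min}(\bar N)$. When $\gamma(F)=0$, any measurable choice of $\hat R$ is allowed.

If $x$ is the vector part of the quaternion of $R\hat R^T$, Rodrigues' formula gives the Bingham form [18]
$$\operatorname{tr}(F^TR)=\operatorname{tr}N-2x^T\bar Nx=\operatorname{tr}N-2q^T\Lambda(F)q. \tag{4}$$
Here $\Lambda(F)\succeq0$ is a $4\times4$ matrix. It annihilates the quaternion $\hat q$ of $\hat R$, and on $\hat q^\perp$ it is orthogonally equivalent to $\bar N$.

By (4) and a dimension count, $F\mapsto\Lambda(F)$ is a linear bijection onto the symmetric matrices modulo multiples of $I$. Call $\lambda_{\max}-\lambda_{\min}$ the *spread* of a symmetric matrix, and let $|F|_s$ be the spread of $\Lambda(F)$. Then $|\cdot|_s$ is a norm, and $|F-F'|_s$ is the spread of $\Lambda(F)-\Lambda(F')$. This difference is nonpositive at $\hat q$ and nonnegative at $\hat q'$, so
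$$\|\Lambda(F)-\Lambda(F')\|\le|F-F'|_s. \tag{5}$$

**Lemma 2.1.** *If $R\sim\mathcal M(F)$, then $\mathbb E\exp(q^T\Lambda(F)q)\le8$.*

*Proof.* In polar coordinates about $\hat R$, we have $q^T\Lambda q=a\sin^2\phi$, where $\phi\in[0,\pi/2]$ and $a\ge0$ depends on the axis. The Haar weight is $\sin^2\phi$. Since $2\sin^2(\phi/2)\le\sin^2\phi\le4\sin^2(\phi/2)$, halving the variable gives
$$\int_0^{\pi/2}e^{-a\sin^2\phi}\sin^2\phi\,d\phi\le8\int_0^{\pi/2}e^{-2a\sin^2\phi}\sin^2\phi\,d\phi .$$
Integration over the axis proves the claim. ∎

### C. System Models

The attitude follows the Stratonovich equation
$$dR_t=R_t(\tilde\omega_t\,dt+\sqrt\sigma\circ dW_t)^\wedge,\qquad R_0\sim\mathcal M(F_0), \tag{6}$$
where the gyro reading $\tilde\omega$ is a known input and $\sigma>0$. Measurements arrive at deterministic times $0<t_1<t_2<\cdots$ without accumulation. Each is of one of two types, and all noises are independent of each other and of $R_0$.

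- **Vectors.** $\tilde b_k^i=R_{t_k}^Te_k^i+n_k^i$ with $n_k^i\sim\mathcal N(0,I/w_k^i)$. Put $L_k=\sum_iw_k^ie_k^i(\tilde b_k^i)^T$.
- **Attitudes.** $R_k^m=\delta R_kR_{t_k}$ with $\delta R_k\sim\mathcal M(N_k^m)$ and $N_k^m\succeq0$. Put $L_k=N_k^mR_k^m$.

In both cases the likelihood is proportional to $e^{\operatorname{tr}(L_k^TR)}$. The matrices $X_k=L_kR_{t_k}^T$ are independent of one another and of the attitude path. Their means $C_k$ are symmetric. For attitudes, this holds because $\mathbb E\,\delta R_k$ is diagonal in an eigenbasis of $N_k^m$. The Fisher information of the $k$-th measurement is $J_k=\bar C_k\succeq0$.

**Lemma 2.2.** *For $p\ge2$, we have $\|X_k-C_k\|_p^2\le c_p\operatorname{tr}J_k$, where $c_p$ depends only on $p$.*

*Proof.* For vectors, $X_k$ is Gaussian and $\mathbb E|X_k-C_k|^2=\frac32\operatorname{tr}J_k$.

For attitudes, write $N=N_k^m$ and assume $n=|N|>0$. The function $h(s)=\log c(sN/n)$ is convex with $h'(0)=0$. By compactness, $h''$ has a universal positive lower bound on $[0,1]$. Thus $\operatorname{tr}J_k=2nh'(n)\ge c\min(n,n^2)$. On the other hand, $N^2\preceq nN$ gives
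$$|X_k-N|^2=2\operatorname{tr}[N^2(I-\delta R_k)]\le\min\{4n^2,\ 2n\operatorname{tr}[N(I-\delta R_k)]\}.$$
The last trace has universally bounded moments by (4) and Lemma 2.1. Centering $X_k$ at most doubles the resulting $L^p$ bound. ∎

Assume $\bar N_0\succ0$. The *Kalman covariance* is the deterministic matrix defined by
$$P_0=\bar N_0^{-1},\qquad \dot P_t=\sigma I\ \text{ between measurements},\qquad P_{t_k}^{-1}=P_{t_k-}^{-1}+J_k. \tag{7}$$

**Definition 2.1.** The FNF-E stores $F_t=N_t\hat R_t$, starts from $F_0$, and obeys
$$\dot{\hat R}=\hat R\tilde\omega^\wedge,\quad \dot{\bar N}=-\sigma\bar N^2\ \text{ between measurements},\qquad F_{t_k}=F_{t_k-}+L_k. \tag{8}$$

Over a time step $h$, the propagation in (8) is $\bar N\mapsto\bar N(I+\sigma h\bar N)^{-1}$, as in Algorithm 1 of [1]. For vector measurements with $J_k\succ0$, we compare (8) with two other filters that have the same initial estimate.

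- The **FNF-R** is Algorithm 1 of [1] with Wahba weights $w_k^i$. It takes the polar decomposition $L_k=N^mR^m$ and replaces $L_k$ in (8) by $N'R^m$, where $\bar N'=\bar N^mJ_k^{-1}\bar N^m$ is the inverse of the linearized covariance of $R^m$.
- The **IEKF** integrates $\tilde\omega$ between measurements. It updates its estimate by $\tilde R\mapsto\exp(x^\wedge)\tilde R$, with $x=P_{t_k}(L_k\tilde R^T-\tilde RL_k^T)^\vee$.

Let $\pi_t$ be the exact posterior density, and let $R_t^*$ minimize the posterior expected loss. The *excess risk* of an estimator $\tilde R$ is
$$\mathcal E_t(\tilde R)=\mathbb E\,\ell(R_t,\tilde R_t)-\mathbb E\,\ell(R_t,R_t^*).$$

Let $\dot\Phi=\Phi\tilde\omega^\wedge$ with $\Phi_0=I$. The change of body frame $R\mapsto R\Phi^T$ preserves the noise laws, the filters and the loss. We may therefore take $\tilde\omega=0$. Between measurements, $\Lambda_t=\Lambda(F_t)$ and the smooth positive density $\pi_t$ then satisfy
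$$\dot\Lambda_t=-\sigma\Lambda_t^2,\qquad \partial_t\pi_t=\tfrac\sigma2\Delta\pi_t. \tag{9}$$

## III. The Error Caused by Linearized Propagation

In this section, the density $p_t$ of $\mathcal M(F_t)$ is compared with $\pi_t$ without any small-noise assumption. Write $V=q^T\Lambda_tq$, $\gamma=\gamma(F_t)$ and $v=\nabla\log(\pi_t/p_t)$.

### A. Evolution of the relative Fisher information

**Proposition 3.1.** *Between measurements,*
$$(\tfrac\sigma2\Delta-\partial_t)p_t=r\,p_t,\qquad r=2\sigma V(1-V)+c_t, \tag{10}$$
*where $c_t$ does not depend on the attitude.*

*Proof.* By (3) and (9),
$$\tfrac\sigma2\Delta e^{-2V}=\sigma\left[2q^T\Lambda^2q-2V^2+2V-\tfrac12\operatorname{tr}\Lambda\right]e^{-2V},\qquad \partial_te^{-2V}=2\sigma(q^T\Lambda^2q)e^{-2V}.$$
The terms in $\Lambda^2$ cancel, and the normalization affects only $c_t$. ∎

The next theorem applies the Bochner calculation of Bakry and Émery [17] to this moving reference density.

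**Theorem 3.1.** *The vector field $v$ is unchanged by a measurement update. Between measurements,*
$$\frac d{dt}\int|v|^2\pi_t\le\sigma\int\left[-(\gamma-3V)|v|^2+4V(1-2V)^2\right]\pi_t, \tag{11}$$
$$\frac d{dt}\int|\nabla\log\pi_t|^4\pi_t\le-\sigma\int|\nabla\log\pi_t|^4\pi_t. \tag{12}$$

*Proof.* An update multiplies $\pi_t$ and $p_t$ by the same function, up to constants. This proves the first claim.

Let $p$ be any smooth positive function with $(\frac\sigma2\Delta-\partial_t)p=rp$. Then $u=\log(\pi/p)$ and $v=\nabla u$ satisfy
$$\partial_tu=\tfrac\sigma2\left(\Delta u+|v|^2+2\nabla\log p\cdot v\right)+r.$$
Put $\mathcal L=\partial_t-\frac\sigma2\Delta-\sigma\nabla\log\pi\cdot\nabla$. Integration by parts gives $\frac d{dt}\int f\pi=\int(\mathcal Lf)\pi$ for smooth $f$. Bochner's formula $\frac12\Delta|v|^2=|\nabla^2u|^2+v\cdot\nabla\Delta u+\frac12|v|^2$ yields
$$\mathcal L|v|^2=-\sigma|\nabla^2u|^2-\tfrac\sigma2|v|^2+2\sigma\nabla^2\log p\,(v,v)+2v\cdot\nabla r. \tag{13}$$

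For $p=p_t$, the last two terms equal
$$-2\sigma v^T\Lambda v+2\sigma V|v|^2+4\sigma(1-2V)v^T\Lambda q.$$
The Cauchy–Schwarz inequality for $\Lambda$ gives $4(1-2V)v^T\Lambda q\le v^T\Lambda v+4V(1-2V)^2$. The trace of $\Lambda$ on any plane is at least the sum $0+\gamma$ of its two smallest eigenvalues. Since $v\perp q$, it follows that $v^T\Lambda v\ge(\gamma-V)|v|^2$. This proves (11).

For $p=1$ and $r=0$, equation (13) gives $\mathcal L|v|^2\le-\frac\sigma2|v|^2$. Hence $\mathcal L|v|^4\le2|v|^2\mathcal L|v|^2\le-\sigma|v|^4$, which proves (12). ∎

### B. From the relative Fisher information to the excess risk

Let $\Sigma=\int qq^T\pi_t$ have largest eigenvalue $\lambda$. By (2), $R_t^*$ corresponds to a top eigenvector of $\Sigma$. For an estimate $\tilde R$ with quaternion $\tilde q$, put
$$\tilde\lambda=\tilde q^T\Sigma\tilde q,\qquad m=\Sigma\tilde q-\tilde\lambda\tilde q,\qquad \eta=4(\lambda-\tilde\lambda).$$
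Then $\mathcal E_t(\tilde R)=\mathbb E\,\eta$.

**Proposition 3.2.** *For any posterior, (a) and (b) hold. For the FNF-E estimate $\tilde R=\hat R_t$, (c) also holds.*

*(a) $(2\lambda-1)\,\ell(\tilde R,R_t^*)\le\eta\le\ell(\tilde R,R_t^*)$.*

*(b) $\eta\ge4|m|^2$. If $\tilde\lambda\ge3/4$, then also $\eta\le8|m|^2$.*

*(c) $2\gamma|m|\le\int|v|\pi_t$.*

*Proof.* Since $\Sigma\succeq0$ has trace one, the gaps between $\lambda$ and the other eigenvalues lie in $[2\lambda-1,1]$. Expanding $\tilde q$ in an eigenbasis gives (a).

Since $0\preceq\lambda I-\Sigma\preceq I$, we have $|m|^2\le|(\lambda I-\Sigma)\tilde q|^2\le\lambda-\tilde\lambda$. If $\tilde\lambda\ge3/4$, the compression $\Sigma_\perp$ of $\Sigma$ to $\tilde q^\perp$ has norm at most $1/4$. The Schur complement then gives $\lambda-\tilde\lambda=m^T(\lambda I-\Sigma_\perp)^{-1}m\le2|m|^2$. This proves (b).

For (c), assume $m\ne0$, and put $a=m/|m|$ and $\Omega=a\hat q^T-\hat qa^T$. The field $\Omega q$ generates isometries, so it is divergence-free and $\int(\Omega q\cdot\nabla\log\pi_t)\pi_t=0$. Substituting $\nabla\log\pi_t=v-2(\Lambda q-Vq)$ and using $\Lambda\hat q=0$, we obtain
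$$2a^T\Lambda m=2a^T\Lambda\Sigma\hat q=\int(v\cdot\Omega q)\pi_t.$$
The left side is at least $2\gamma|m|$, and $|\Omega q|\le1$. ∎

## IV. Second-Order Optimality Uniformly in Time

**Theorem 4.1.** *Consider the model of Section II-C. Let $0<\varepsilon\le1\le\beta$, and suppose that*
$$\beta^{-1}\varepsilon^2I\preceq P_t\preceq\varepsilon^2I \tag{14}$$
*on an interval $[0,T]$ or on $[0,\infty)$. Then, for all $t$ in that interval, the FNF-E satisfies*
$$\mathcal E_t(\hat R)\le C\varepsilon^6,\qquad \mathbb E\,\ell(\hat R_t,R_t^*)\le C\varepsilon^6,\qquad \mathbb E\,\ell(R_t,\hat R_t)\le C\varepsilon^2, \tag{15}$$
*where $C$ depends only on $\beta$. If (14) holds on $[0,\infty)$ and the filter is started from an arbitrary fixed matrix instead of $F_0$, then (15) holds for all sufficiently large $t$.*

Below, $C$ and $C_p$ denote constants depending only on $\beta$ and on $(\beta,p)$. Choose the unit of time so that $\sigma=\varepsilon^2$. Then $\Pi_t=\varepsilon^2P_t^{-1}$ lies between $I$ and $\beta I$, obeys $\dot\Pi=-\Pi^2$, and jumps by $\varepsilon^2J_k$. Taking traces over an interval of length at most one gives
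$$\varepsilon^2\sum_{t_k\text{ in the interval}}\operatorname{tr}J_k\le3\beta+3\beta^2. \tag{16}$$

Define the symmetric matrix $M_t$ by $\bar M_t=\Pi_t$, and put
$$\delta_t=|\varepsilon^2F_t-M_tR_t|_s.$$
This compares the filter with the MFD that has the Kalman information and is centered at the true attitude.

**Lemma 4.1.** *For $p\ge2$, we have $\|\delta_t\|_p\le e^{-t/16}\|\delta_0\|_p+C_p\varepsilon$. If the filter starts from $F_0$, then $\|\delta_0\|_p\le C_p\varepsilon$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.1.* Suppose first that the filter starts from $F_0$. Functions of the attitude are evaluated at the true attitude unless they are integrated against $\pi_t$.

*1) Bounds on the filter.* The matrix $\Lambda(M_tR_t)$ annihilates the true quaternion $q$, and its other eigenvalues are at least one. By (5) and Weyl's inequality,
$$\varepsilon^2\gamma\ge1-\delta_t,\qquad \varepsilon^2V\le\varepsilon^2|\Lambda_tq|\le\delta_t. \tag{17}$$
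We also have $\gamma V\le|\Lambda_tq|^2$ and $\gamma\,\ell(R_t,\hat R_t)\le4V$. For $\delta_t\le1/2$, these give
$$V\le2\delta_t^2/\varepsilon^2,\qquad \ell(R_t,\hat R_t)\le16\delta_t^2. \tag{18}$$
For $\delta_t>1/2$, the same bounds follow from (17) and $\ell\le4$. By Lemma 4.1, $\|V\|_p\le C_p$, and the third bound in (15) holds.

*2) A rough bound on $v$.* Express the score $s_t=\nabla\log\pi_t(R_t)$ in the right-invariant frame. At $t_k$ it jumps by $\nu=(X_k-X_k^T)^\vee$, which is centered and independent of $s_{t_k-}$. The inequality
$$|s+\nu|^4\le|s|^4+4|s|^2s^T\nu+8|s|^2|\nu|^2+3|\nu|^4$$
gives $\|s+\nu\|_4^2\le\|s\|_4^2+4\|\nu\|_4^2$. Between measurements, $\|s_t\|_4^2$ decays at rate at least $\varepsilon^2/2$ by (12). Initially, $|s_0|\le2\delta_0/\varepsilon^2$. Lemma 2.2 and (16) therefore yield
$$\|s_t\|_4^2\le C\varepsilon^{-2}+C\sum_{t_k\le t}e^{-\varepsilon^2(t-t_k)/2}\operatorname{tr}J_k\le C\varepsilon^{-4}.$$
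Since $|v|\le|s_t|+2\delta_t/\varepsilon^2$, we obtain $\|v\|_4^2\le C\varepsilon^{-4}$.

*3) The relative Fisher information.* Put $\mathcal I_t=\mathbb E|v|^2=\mathbb E\int|v|^2\pi_t$. It vanishes at $t=0$ and has no jumps, by Theorem 3.1. From (17),
$$\sigma(\gamma-3V)\ge1-4\delta_t\ge\tfrac12-C\delta_t^6.$$
Insert this in (11), integrate with the factor $e^{t/2}$, and take expectations. Steps 1 and 2 give
$$\mathcal I_t\le\int_0^te^{-(t-s)/2}\Big(C\|\delta_s^6\|_2\,\|v_s\|_4^2+4\varepsilon^2\,\mathbb E[V_s(1-2V_s)^2]\Big)ds\le C\varepsilon^2. \tag{19}$$

*4) The excess risk.* Apply Proposition 3.2 to $\hat R_t$. On the event $\{\delta_t\le1/2,\ \tilde\lambda\ge3/4\}$,
$$\tfrac12\ell(\hat R_t,R_t^*)\le\eta\le2\gamma^{-2}\int|v|^2\pi_t\le8\varepsilon^4\int|v|^2\pi_t.$$
The expectation of the right side is at most $C\varepsilon^6$ by (19).

The event $\delta_t>1/2$ has probability at most $C\varepsilon^6$. If $\tilde\lambda<3/4$, the posterior mean of $\ell(R_t,\hat R_t)$ exceeds one. By the inequalities of Markov and Jensen and by (18), this has probability at most $\mathbb E\,\ell(R_t,\hat R_t)^3\le C\varepsilon^6$. Since $\eta$ and $\ell$ are at most $4$, (15) follows.

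For any other initial matrix, $\delta_0$ is bounded. Hence $\|\delta_t\|_p\le C_p\varepsilon$ after some time $t'$. The exact score $s_t$ does not depend on the filter, so Steps 1 and 2 hold for $t\ge t'$. Starting (19) at $t'$ adds the term $e^{-(t-t')/2}\mathcal I_{t'}$, which tends to zero. ∎

## V. Comparison with Other Fast Filters

### A. General reference vectors

Fix vector measurements at $t_1,\dots,t_k$ with every $J_j\succ0$. Multiply $P_0$, $\sigma$ and all the variances $1/w_j^i$ by $\varepsilon^2$, and let $\varepsilon\to0$. The three attitude estimates, as functions of the data, do not depend on $\varepsilon$. Theorem 4.1 applies on $[0,t_k]$ with a fixed multiple of $\varepsilon$.

Let $\zeta$ collect the independent variables $\log(R_0\hat R_0^T)^\vee$, $\log(R_{t_j}R_{t_{j-1}}^T)^\vee$ and $R_{t_j}n_j^i$ for $j\le k$, where $t_0=0$. By Laplace's method and the small-time limit of Brownian motion, $\zeta/\varepsilon$ converges in law, with all moments, to a nondegenerate centered Gaussian vector $\zeta_0$. We write $O_n$ for $O(|\zeta|^n)$.

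For a competing estimate $\tilde R$, put $z_k=\log(\tilde R_{t_k}\hat R_{t_k}^T)^\vee$.

**Lemma 5.1.** *Let $z_k$ be an $\varepsilon$-independent function of $\zeta$ that is smooth near the origin and vanishes there. If $z_k=\mathcal Q(\zeta)+O_3$ with $\mathcal Q$ homogeneous quadratic, then*
$$\varepsilon^{-4}\mathcal E_{t_k}(\tilde R)\to\mathbb E|\mathcal Q(\zeta_0)|^2.$$
*If $z_k$ has a nonzero linear part, then $\varepsilon^{-4}\mathcal E_{t_k}(\tilde R)\to\infty$.*

*Proof.* Since $z_k$ is bounded, the remainder estimate holds for all $\zeta$. The function $\sqrt\ell$ is a metric, so (15) gives
$$\varepsilon^{-2}\sqrt{\ell(\tilde R,R^*)}=|\mathcal Q(\zeta/\varepsilon)|+o(1)\quad\text{in }L^2.$$
Moreover, $\mathbb E(1-\lambda)=O(\varepsilon^2)$ by (15). Proposition 3.2(a) and uniform integrability give the first claim. For a nonzero linear part, the same argument shows that $\varepsilon^{-2}\mathcal E_{t_k}$ has a positive limit. ∎

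**Theorem 5.1.** *In this setting, $\varepsilon^{-4}\mathcal E_{t_k}$ has a finite and strictly positive limit for the IEKF and for the FNF-R, for every $k\ge1$.*

*Proof.* The polar decomposition is smooth where $\bar N\succ0$, so all three estimates are smooth near $\zeta=0$. Linearize the condition that $F\hat R^T$ be symmetric, using (1). Both MFD filters then make the IEKF correction to first order. Thus $z_k=\mathcal Q(\zeta)+O_3$, and it remains to show that $\mathcal Q\ne0$.

Set all components of $\zeta$ to zero except the last attitude increment $\xi$ and the last noises, which are chosen as $R_{t_k}n_k^i=\rho\,e_k^i$ with $\rho\in\mathbb R$. Then $\bar N^m=(1+\rho)J_k$. Put $K(s)=(P_{t_k-}^{-1}+sJ_k)^{-1}sJ_k$ and $K=K(1)$. To first order in $\xi$, the corrections of the FNF-E, the FNF-R and the IEKF are, respectively,
$$K(1+\rho)\,\xi,\qquad K\big((1+\rho)^2\big)\,\xi,\qquad(1+\rho)K\xi.$$
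Since $K'(1)=K-K^2$, the coefficient of $\rho\,\xi$ in $\mathcal Q$ is $K-K^2$ for the FNF-R and $K^2$ for the IEKF. Both are nonzero, because the eigenvalues of $K$ lie in $(0,1)$. ∎

### B. Exact coefficients for an orthonormal triad

Fix $g\in(0,1)$ and put $\mu=1-g$. Let $t_k=k$, let the reference vectors be the standard basis, and take
$$w_k^i=\frac g{2\varepsilon^2},\qquad\sigma=\frac{g\varepsilon^2}\mu,\qquad P_0=\varepsilon^2I. \tag{20}$$
Then $P_k=\varepsilon^2I$ for all $k$, and the Kalman gain is $g$. Define the steady-state coefficient
$$c(\tilde R)=\lim_{k\to\infty}\lim_{\varepsilon\to0}\varepsilon^{-4}\mathcal E_k(\tilde R).$$

We also consider invariant filters of the type studied in [3]. An *attitude-only filter* starts at $\hat R_0$ and has the form
$$\tilde R_k=\exp\!\big[\Psi(\tilde R_{k-1}\tilde b_k^1,\tilde R_{k-1}\tilde b_k^2,\tilde R_{k-1}\tilde b_k^3)^\wedge\big]\tilde R_{k-1}.$$
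Here $\Psi$ is measurable and independent of $k$ and $\varepsilon$. It is smooth near $(e^1,e^2,e^3)$ and vanishes at that point. The IEKF is an example.

**Theorem 5.2.** *Under (20), $c(\text{FNF-E})=0$, and*
$$c(\text{IEKF})=\frac9{2\mu(1+\mu)^2(1+\mu^2)},\qquad c(\text{FNF-R})=\frac{\mu^2(1+\mu+2\mu^2)}{1-\mu}\,c(\text{IEKF}). \tag{21}$$
*In particular, $c(\text{FNF-R})<c(\text{IEKF})$ if and only if $g>1/2$. The minimum of $c$ over all attitude-only filters is $\mu^4c(\text{IEKF})$.*

*Proof.* The first claim follows from Theorem 4.1. For the FNF-E, define $y_k$, $U_k$, $D_k$ and $x_k$ by
$$\varepsilon^2L_k=N^{(2)}e^{y_k^\wedge}\hat R_{k-1},\quad \bar N^{(2)}=g(I+U_k),\quad \varepsilon^2\bar N_k=I+D_k,\quad \hat R_k=e^{x_k^\wedge}\hat R_{k-1},$$
where the first equation is a polar decomposition. Let $N^{(1)}=\varepsilon^2N_{k-}$. Propagation gives $\bar N^{(1)}=\mu I+\mu^2D_{k-1}+O_2$, and the update reads
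$$\varepsilon^2N_k=N^{(1)}e^{-x_k^\wedge}+N^{(2)}e^{y_k^\wedge}e^{-x_k^\wedge}. \tag{22}$$

If $N$ is a symmetric matrix equal to a multiple of $I$ up to $O_1$, and $a=O_1$, then (1) gives $(Ne^{a^\wedge}-e^{-a^\wedge}N)^\vee=\bar Na+O_3$. The antisymmetric part of (22) first yields $x_k=gy_k+O_2$. Hence $y_k\times x_k=O_3$, and the same equation yields $\bar N^{(1)}x_k=\bar N^{(2)}(y_k-x_k)+O_3$. Together with the symmetric part of (22), we obtain
$$D_k=\mu^2D_{k-1}+gU_k+O_2,\qquad x_k=g(I+U_k-D_k)y_k+O_3, \tag{23}$$
with $D_0=0$.

A competitor with $z_{k-1}=O_2$ has innovation $\tilde y_k=y_k-z_{k-1}+O_3$. If its correction satisfies $\tilde x_k=x_k+O_2$, then $z_k=z_{k-1}+\tilde x_k-x_k+O_3$. The IEKF has $\tilde x_k=g(I+U_k)\tilde y_k+O_3$. The FNF-R uses the information $g(I+U_k)^2$, so it obeys (23) with $U_k$ and $D_k$ doubled. Up to $O_3$, therefore,
$$z_k=\mu z_{k-1}+gB_ky_k,\qquad B_k=\begin{cases}D_k&\text{for the IEKF},\\ U_k-D_k=\mu U_k-\mu^2D_{k-1}&\text{for the FNF-R}.\end{cases} \tag{24}$$

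It remains to compute the Gaussian moments. We have $\varepsilon^2L_k=\frac g2(I+Z_k)R_k$, where $Z_k$ has independent $\mathcal N(0,2\varepsilon^2/g)$ entries. To first order, $U_k=\frac12\bar S_k$, where $S_k$ is the symmetric part of $Z_k$. To the same order, $y_k$ is the Kalman innovation, which involves the $Z_j$ only through their antisymmetric parts.

Divide $y_k$, $U_k$ and $D_k$ by $\varepsilon$ and pass to the limit, keeping the same symbols. Then all the $y_j$ and $U_j$ are independent and centered, and
$$\mathbb E\,y_ky_k^T=\Big(\frac1\mu+\frac1g\Big)I=\frac I{\mu g},\qquad \mathbb E|U_k|^2=\frac14\cdot\frac2g(3+6)=\frac9{2g}.$$
The last identity uses $|\bar S|^2=(\operatorname{tr}S)^2+|S|^2$. By (23), $\mathbb E|D_k|^2\to d_\infty=9g/[2(1-\mu^4)]$. The forcing terms in (24) are mutually orthogonal, so Lemma 5.1 gives
$$c=\frac{g^2}{1-\mu^2}\cdot\frac{\lim\mathbb E|B_k|^2}{\mu g}=\frac{\lim\mathbb E|B_k|^2}{\mu(1+\mu)}.$$
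The limit is $d_\infty$ for the IEKF and $9\mu^2/(2g)+\mu^4d_\infty$ for the FNF-R. This proves (21). The ratio in (21) increases with $\mu$ and equals one at $\mu=1/2$.

Finally, the correction of an attitude-only filter is locally a smooth function of $(\tilde y_k,U_k)$. If its linear part is not $g\tilde y_k$, then $z_k$ has a nonzero linear part in $Z_k$, and $c=\infty$. Otherwise, let $\Psi_2$ be its quadratic part. By (23),
$$z_k=\mu z_{k-1}+\big[\Psi_2(y_k,U_k)-g\mu U_ky_k\big]+g\mu^2D_{k-1}y_k+O_3.$$
In the Gaussian limit, $D_{j-1}y_j$ is a combination of products $U_iy_j$ with $i<j$. Each such product is orthogonal to every function of a single pair $(y_l,U_l)$. Thus the bracketed terms can only increase $c$, and they vanish for the correction $g(I+\mu U_k)\tilde y_k$. The minimum is the value of (24) with $B_k=\mu^2D_{k-1}$, namely $\mu^4c(\text{IEKF})$. ∎

### C. Sharpness of the exponent and the role of isotropy

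**Theorem 5.3.** *Take $\hat R_0=I$, $\tilde\omega=0$, and the triad measurement of (20) at time $1$. In each case below there is $c>0$ such that the bound holds for all sufficiently small $\varepsilon$.*

*(a) Under (20), the FNF-E satisfies $\mathcal E_1(\hat R)\ge c\varepsilon^6$.*

*(b) Suppose instead that $P_0=\varepsilon^2\operatorname{diag}(p_1,p_2,p_3)\succ0$ and that the gyro noise covariance per unit time is $Q=\varepsilon^2\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)\succ0$. Let the filter use the exact likelihood and the propagation $\bar N_{1-}^{-1}=P_0+Q$ of [1]. If the three points $(p_i,\sigma_i)$ are not collinear, then $\mathcal E_1(\hat R)\ge c\varepsilon^4$.*

*Proof.* See Appendix B. ∎

Part (b) comes from the third moment that noncommutativity creates in a product of random rotations. Such moments are studied for pose composition in [19].

### D. Discussions

Table I evaluates the formulas of Theorem 5.2. The risk itself is $3\varepsilon^2$ to leading order, so the relative losses are small at low noise.

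**Table I. Steady-state coefficient of $\varepsilon^4$ in the excess risk under (20)**

| Gain $g$ | FNF-E | Best attitude-only filter | IEKF | FNF-R |
|---|---|---|---|---|
| $0.9$ | $0$ | $0.0037$ | $36.8$ | $0.458$ |
| $0.5$ | $0$ | $0.2$ | $3.2$ | $3.2$ |
| $0.1$ | $0$ | $0.502$ | $0.765$ | $21.8$ |
| $g\to0$ | $0$ | $9/16$ | $9/16$ | $\sim9/(4g)$ |

The two fusion properties identified in [1] describe the response to large discrepancies. For a small discrepancy $\theta$, they change the relative concentration by $O(\theta^2)$ and the estimate by $O(\theta^3)$, so they fall into the remainders of (23).

The second-order gain comes instead from $U_k$, the relative difference between the observed and the expected information of a measurement. An attitude-only filter cannot carry $U_k$ to later steps. The FNF-R carries it, but its likelihood counts it twice. Using $L_k$ directly gives the correct weight and also removes one Wahba solution per update.

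## VI. Conclusion

For isotropic gyro noise, the conjugate measurements of Section II, and a Kalman covariance comparable to $\varepsilon^2I$, linearized MFD propagation costs $O(\varepsilon^6)$ in risk, uniformly in time and in the schedule. For fixed schedules of attitude-determining vector measurements, linearizing the likelihood costs order $\varepsilon^4$. With an orthonormal, equally accurate triad in steady state, this cost exceeds that of the IEKF when the gain is below $1/2$. The constant in Theorem 4.1 has not been made explicit, and gyro bias and anisotropic vector noise are not covered.

## Appendix A: Proof of Lemma 4.1

*1) A matrix inequality.* Let $A$ and $A_0$ be singular positive semidefinite matrices. Suppose that $A_0q=0$ and $A_0\succeq I-qq^T$ for a unit vector $q$. Let $E=A-A_0$ have extreme eigenvalues $b\ge0\ge-a$, with unit eigenvectors $x$ and $x'$ respectively, and suppose $d=a+b>0$. We claim that
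$$D:=x^T(A^2-A_0^2)x-x'^T(A^2-A_0^2)x'\ge\max\{d^2/2,\ d/8\}. \tag{A1}$$

Put $\alpha=x^TA_0x\ge0$ and $\alpha'=x'^TA_0x'$. Then $\alpha'=x'^TAx'+a\ge a$. Expanding $A=A_0+E$ gives
$$D=b^2+2b\alpha-a^2+2a\alpha'\ge\max\{a^2+b^2,\ b\alpha+a\alpha'\}.$$
Hence $D\ge d^2/2$, and it remains to treat $d\le1$. Let $\chi=(q^Tx)^2$ and $\chi'=(q^Tx')^2$. Then $\chi+\chi'\le1$, $\alpha\ge1-\chi$ and $\alpha'\ge1-\chi'$. There are three cases.

- Suppose $\chi\ge1/2$. From $E\succeq d\,xx^T-aI$ we get $A\succeq d(I-qq^T+xx^T)-aI$. Since $A$ is singular, $a\ge d(1-\sqrt{1-\chi})\ge d/4$. Also $\alpha'\ge1/2$, so $D\ge d/8$.
- Suppose $\chi'\ge1/2$. Then $0\le q^TEq\le b-d\chi'$, so $b\ge d/2$. Also $\alpha\ge1/2$, so $D\ge d/4$.
- Otherwise $\alpha,\alpha'\ge1/2$, and $D\ge d/2$.

This proves (A1).

*2) Separation of the noise.* Put $G=\varepsilon^2F$ and $G^0=MR$. By (9), propagation has the form $\dot G=\mathcal B(G)$, where $\Lambda(\mathcal B(G))=-\Lambda(G)^2$ modulo multiples of $I$. By (5),
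$$|\mathcal B(G)-\mathcal B(G')|_s\le2(|G|_s+|G'|_s)\,|G-G'|_s. \tag{A2}$$

Since $\dot\Pi=-\Pi^2$, we have $\dot MR=\mathcal B(MR)$ between measurements. At $t_k$, the matrix $M$ jumps by $\varepsilon^2C_k$. Therefore
$$d(G-G^0)=[\mathcal B(G)-\mathcal B(G^0)]\,dt+d\Xi,\qquad \Xi_t=\varepsilon^2\sum_{t_k\le t}(X_k-C_k)R_{t_k}-\int_0^tM_s\,dR_s,$$
where $dR=\varepsilon R\,dW^\wedge-\varepsilon^2R\,dt$ in Itô form.

We use the standard device of subtracting the stochastic convolution $Y_t=\int_0^te^{-(t-s)}d\Xi_s$. The Burkholder–Davis–Gundy and Minkowski inequalities, Lemma 2.2 and (16) give
$$\|Y_t\|_p\le C_p\Big(\varepsilon^4\sum_{t_k\le t}e^{-2(t-t_k)}\operatorname{tr}J_k\Big)^{1/2}+C_p\varepsilon\le C_p\varepsilon. \tag{A3}$$

*3) A pathwise estimate.* The process $H=G-G^0-Y$ is continuous and piecewise $C^1$. Put $d=|H|_s$ and $y=|Y|_s$. By (A2) and $|G^0|_s\le\beta$,
$$\dot H=\mathcal B(G^0+H)-\mathcal B(G^0)+\Gamma,\qquad|\Gamma|_s\le Cy(1+d+y).$$

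The right derivative of an extreme eigenvalue is the quadratic form of the matrix derivative at a suitable extreme eigenvector. Apply (A1) with $A=\Lambda(G^0+H)$ and $A_0=\Lambda(G^0)$, whose difference has spread $d$. The right derivative of $d$ then satisfies
$$\dot d\le-\frac d{16}-\frac{d^2}4+Cy(1+d+y)\le-\frac d{16}+C(y+y^2).$$
This also holds when $d=0$, since then $\dot d\le|\Gamma|_s$. Integration, (A3) and $\delta\le d+y$ prove the first claim.

If the filter starts from $F_0$, then $\delta_0=|M_0(\hat R_0-R_0)|_s$. Hence $\delta_0^2\le C\ell(R_0,\hat R_0)\le C\varepsilon^2q^T\Lambda_0q$, and Lemma 2.1 proves the second claim. ∎

## Appendix B: Proof of Theorem 5.3

Let $\psi(R)=\frac12(R-R^T)^\vee$, which is twice the product of the scalar and vector parts of the quaternion of $R$. The posterior mean of $\psi(R_1\hat R_1^T)$ has norm $2|m|$. For a smooth vector-valued function $\phi$, Proposition 3.2(b) therefore gives
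$$\tau^2\le\mathbb E|\phi(\hat R_1)|^2\;\mathcal E_1(\hat R),\qquad \tau:=\mathbb E\big[\phi(\hat R_1)^T\psi(R_1\hat R_1^T)\big]. \tag{B1}$$

Let $\mathbb E'$ denote expectation when $R_1$ is instead drawn from $\mathcal M(F_{1-})$. In that model the filter is exact, so the same integrand has mean zero.

The integrand is a bounded, $\varepsilon$-independent function $\Theta(x,Z)$ of $x=\log(R_1)^\vee$ and the independent centered noise $Z=Z_1$. It is smooth near the origin. At $Z=0$, we have $\log(\hat R_1)^\vee=\operatorname{diag}(g_1,g_2,g_3)x+O(|x|^2)$, with Kalman gains $g_i\in(0,1)$.

In both models, $x/\varepsilon$ converges with all moments to the same Gaussian. Also $x$ has mean zero, by invariance under conjugation with half-turns about the coordinate axes. Expand $\Theta$ to degree four and subtract the two expectations. Terms of degree at most one in $x$, and terms linear in $Z$, contribute nothing. Terms of total degree four contribute $o(\varepsilon^4)$. Hence
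$$\tau=(\mathbb E-\mathbb E')[\Theta_2(x)+\Theta_3(x)]+o(\varepsilon^4), \tag{B2}$$
where $\Theta_j$ is the part of degree $j$ of $\Theta(x,0)$.

*(a)* Choose $\phi=\psi$, so that $\Theta_2=g\mu|x|^2$. Both laws of $x$ are isotropic, so $\Theta_3$ does not contribute.

For an MFD centered at $I$ with $\bar N=I/a$, the vector part $u$ of the quaternion has density proportional to $e^{-2|u|^2/a}(1-|u|^2)^{-1/2}$. Expanding the last factor shows that the mean of $\ell(R,I)=4|u|^2$ is $3a+\frac34a^2+O(a^3)$. Use this with $a=\varepsilon^2$ for $R_0$, and with $a=\varepsilon^2+\sigma$ under $\mathbb E'$. Since $\ell(R,I)=3-\operatorname{tr}R$ and $\mathbb ER_1=e^{-\sigma}\mathbb ER_0$,
$$(\mathbb E-\mathbb E')\,\ell(R_1,I)=-\tfrac92\varepsilon^2\sigma-\tfrac94\sigma^2+O(\varepsilon^6).$$
As $|x|^2=\ell+|x|^4/12+O(|x|^6)$, equation (B2) gives $|\tau|\ge c\varepsilon^4$. Since $\mathbb E|\phi|^2=O(\varepsilon^2)$, part (a) follows from (B1).

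*(b)* Choose $\phi=(\psi_2\psi_3,0,0)^T$. Then $\Theta_2=0$ and $\Theta_3=(1-g_1)g_2g_3\,x_1x_2x_3$. Under $\mathbb E'$, the law of $x$ is symmetric, so $\mathbb E'x_1x_2x_3=0$.

In the true model, $R_1=e^{\xi^\wedge}e^{w^\wedge}$, where the initial error $\xi$ and the gyro increment $w$ are independent. Both have symmetric laws. For $w$, this follows by time reversal of the driving Brownian motion. The Baker–Campbell–Hausdorff formula gives $x=\xi+w+\frac12\xi\times w$ up to cubic terms. Consequently,
$$\mathbb E\,x_1x_2x_3=\frac{\varepsilon^4}2\sum_{\rm cyclic}(p_2\sigma_3-p_3\sigma_2)+o(\varepsilon^4)=\frac{\varepsilon^4}2\det\begin{bmatrix}1&p_1&\sigma_1\\1&p_2&\sigma_2\\1&p_3&\sigma_3\end{bmatrix}+o(\varepsilon^4).$$
The determinant is nonzero by hypothesis, so $|\tau|\ge c\varepsilon^4$. Since $\mathbb E|\phi|^2=O(\varepsilon^4)$, part (b) follows from (B1). ∎
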